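# Sharp Selection Thresholds for Bayesian Image Mediation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian image mediation analysis (BIMA) selects brain regions through the exact zeros of a soft-thresholded Gaussian process. We determine when the false positive rate for the effect of the exposure on the image tends to zero. We consider $n$ subjects, a regular grid of $p$ voxels in $d$ dimensions, and a periodic Matérn kernel of smoothness $u>d/2$ with fixed hyperparameters. The true latent function has Sobolev smoothness $u$. As in BIMA, the prior makes the individual effects orthogonal to the covariates.

For a fixed noise variance per voxel there are two thresholds. First, let the true individual effects obey the orthogonality constraint, let the exposure be non-orthogonal to the confounders, and let $\rho>d/2$ be an integer. The rate vanishes for all confounder effects of class $C^\rho$ if and only if $u\le\rho$ or $p=O\{(n\log n)^{d/(4u-2\rho)}\}$. Otherwise its upper limit is one for a residual set of confounder effects. Second, let the true individual effects be independent copies of a continuous, nondegenerate, centred Gaussian field, and let the confounder effects have smoothness $u$. The rate vanishes if and only if $p=o(n^{d/(2u)})$, and it tends to one if $p/n^{d/(2u)}\to\infty$. The conditions under which BIMA was analysed lie on the failing side of both thresholds, and we give a counterexample to its stated sign consistency.

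*Keywords:* spatially varying mediation effects; soft-thresholded Gaussian process; selection consistency; phase transition.

## 1 Introduction

Image mediation analysis asks where in the brain an exposure acts on an outcome. A location qualifies when the exposure changes the image there and the image there affects the outcome. A method must therefore distinguish mediating regions from regions that predict the outcome but are untouched by the exposure.

Kang, Reich and Staicu (2018) introduced the soft-thresholded Gaussian process (STGP) for sparse, piecewise smooth coefficients in scalar-on-image regression. Xu, Johnson, Heitzeg and Kang (2023) built BIMA on this prior. Their mediation effect is $\mathcal E=\alpha\beta$, where $\alpha$ is the effect of the exposure on the image and $\beta$ is the effect of the image on the outcome. Their Theorems 1–3 concern posterior consistency in norm. Their Corollary 2 asserts sign consistency, including on the set where the true effect is zero. They assume a kernel smoother than the true coefficients, and at least of order $n^d$ voxels.

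The image model in BIMA has two nuisance components. The confounder effects receive Gaussian process priors with the same kernel as $\alpha$. The individual effects are constrained to be orthogonal to the covariates, a condition that also appears in Xu, Johnson, Nichols and Kang (2024) and Xu, Yang and Kang (2024).

Both devices have known costs in linear models. Hahn et al. (2018) describe how shrinking confounder coefficients biases a treatment coefficient. Oversmooth Gaussian priors slow posterior contraction (Castillo, 2008) and can destroy coverage (Knapik et al., 2011). Orthogonality constraints on spatial random effects can raise error rates for finitely many regression coefficients (Hanks et al., 2015; Khan and Calder, 2022). For estimating a mean function of smoothness $u$, Cai and Yuan (2011) found a phase transition at $n^{d/(2u)}$ sampling points. None of these results decides whether a thresholded posterior keeps its exact zeros under a bias that tends to zero.

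We answer this question for periodic Matérn kernels with $u>d/2$ and fixed hyperparameters. The nuisance components shift the target of the posterior by a function $b$, which we call the leakage. If $b$ is negligible relative to an explicit scale $\varepsilon_n$, the false positive rate vanishes. We then show, for each nuisance component, that the resulting condition on $(u,\rho,p)$ is also necessary. Beyond the thresholds the posterior can select almost every null voxel while remaining consistent in norm. To our knowledge, no earlier work gives necessary and sufficient conditions for selection in this model.

In particular, the norm consistency of BIMA cannot be strengthened to sign consistency under its assumptions. The argument for Corollary 2 of Xu et al. (2023) controls the error on the null set at each fixed tolerance as $n\to\infty$, and then exchanges this limit with that of a vanishing tolerance. Our example shows that the conclusion itself fails.

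Section 2 gives the model and priors, Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A and the counterexample is in Appendix B.

## 2 Bayesian Image Mediation Analysis

### 2.1 General Notation

Let $\mathcal S=[0,1]^d$ with opposite faces identified. The spaces $C^\rho$ and $H^t$ consist of periodic functions with $\rho$ continuous derivatives and with Sobolev smoothness $t$, respectively. The voxel centres $s_1,\dots,s_p$ form the grid $g^{-1}\mathbb Z^d$ modulo one, where $p=g^d$ and $g=g_n\to\infty$.

For functions on the grid, let $\langle x,y\rangle=p^{-1}\sum_jx(s_j)\overline{y(s_j)}$, with norm $\|x\|$, and let $\|x\|_\infty=\max_j|x(s_j)|$. For $U\subset\mathcal S$, $|U|$ is the Lebesgue measure and $\mu_p(U)$ is the fraction of voxels in $U$. We write $x_\pm=\max(\pm x,0)$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

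The true law is $P_0$. The posterior *concentrates* on a sequence of sets if their posterior probability tends to one in $P_0$-probability.

### 2.2 Spatially-Varying Coefficient Structural Equation Models

Subject $i$ has exposure $X_i$, confounders $\mathbf C_i\in\mathbb R^q$, image $M_i$ and outcome $Y_i$. The outcome and mediator models are
$$Y_i=\langle\beta,M_i\rangle+\gamma X_i+\boldsymbol\xi^\top\mathbf C_i+\epsilon_{Y,i},\tag{1}$$
$$M_i(s_j)=\alpha(s_j)X_i+\boldsymbol\zeta(s_j)^\top\mathbf C_i+\eta_i(s_j)+\epsilon_{M,i}(s_j).\tag{2}$$
The errors are independent centred normal variables with variances $\sigma_Y^2$ and $\sigma_M^2$. A subscript $0$ marks true values, and $\tilde{\mathbf X}$ is the matrix with rows $(X_i,\mathbf C_i^\top)$.

Xu et al. (2023) use two normalisations of the image noise, and we treat both. For a constant $\sigma>0$, *voxel scaling* means $\sigma_M^2=\sigma^2$, as in their mediator model. *Wiener scaling* means $\sigma_M^2=\sigma^2p$, so that the integrated intensity $M_i(s_j)/p$ has noise variance $\sigma^2/p$, as in their Section 2.4.

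### 2.3 Prior Specifications

Fix $\nu>0$ and let $T(x)=\operatorname{sgn}(x)(|x|-\nu)_+$. The priors are
$$\alpha=Tf,\qquad f\sim\mathcal{GP}(0,\kappa),\qquad \zeta_k\sim\mathcal{GP}(0,\sigma_\zeta^2\kappa),\quad k=1,\dots,q.$$
The vector $\boldsymbol\eta=(\eta_1,\dots,\eta_n)^\top$ may have any prior under which
$$\tilde{\mathbf X}^\top\boldsymbol\eta(s)=0\quad\text{for all }s.\tag{3}$$
Xu et al. (2023) use (3) in the proof of their Proposition 1 and enforce it in their sampler.

The components $f,\zeta_1,\dots,\zeta_q,\boldsymbol\eta$ and the parameter vector of (1) are independent a priori. The constants $\nu,\sigma_\zeta>0$ are fixed and $\sigma_M$ is known. We write $\Pi$ for the prior and $\Pi_n$ for the posterior.

### 2.4 False Positive Rate

Let $\mathcal R_0=\{s:\alpha_0(s)=0\}$. The false positive rate is the expected average posterior inclusion probability of the null voxels,
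$$\mathrm{FPR}_n=E_0\Big[\frac1{p\,\mu_p(\mathcal R_0)}\sum_{s_j\in\mathcal R_0}\Pi_n\{\alpha(s_j)\ne0\}\Big].$$
If $\mathrm{FPR}_n\to0$, any fixed cutoff in $(0,1)$ on the inclusion probabilities selects a vanishing fraction of the null voxels. If $\mathrm{FPR}_n\to1$, it selects a fraction tending to one.

## 3 Theoretical Properties

### 3.1 Notation and Assumptions

The following assumptions hold throughout.

**Assumption 1 (Kernel).** For some $u>d/2$ and $c_0,a_0>0$,
$$\kappa(s,s')=\sum_{k\in\mathbb Z^d}\lambda_ke^{2\pi ik\cdot(s-s')},\qquad\lambda_k=c_0(a_0+|k|^2)^{-m},\qquad m=u+d/2.$$

**Assumption 2 (Design).** The design is deterministic, and $\tilde{\mathbf X}^\top\tilde{\mathbf X}/n$ converges to a positive definite matrix $\Gamma$.

**Assumption 3 (Exposure effect).** We have $\alpha_0=Tf_0$ for some $f_0\in H^u$. The set $\mathcal R_0$ has nonempty interior and $|\partial\mathcal R_0|=0$.

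We consider two cases for the true individual effects.

- **Case O (orthogonal).** They are deterministic and satisfy (3).
- **Case I (independent).** They are independent copies of a centred Gaussian field with continuous paths and positive variance at every point, and are independent of the errors.

Define
$$N=\frac{np}{\sigma_M^2},\quad\omega=N^{1/(2m)},\quad\omega_*=\min(\omega,g),\quad D=\omega_*^d\Big(1+\log\frac{\omega}{\omega_*}\Big),\quad\varepsilon_n=\sqrt{D/N}.$$
Here $N$ is the effective sample size, $\omega_*$ is the highest frequency that the posterior resolves, and $D\to\infty$ is an effective dimension.

Let $K$ be the covariance operator of $f$ on the grid, relative to $\langle\cdot,\cdot\rangle$. Partition $\Omega=(\tilde{\mathbf X}^\top\tilde{\mathbf X}/n)^{-1}$ and $\Gamma$ into blocks indexed by $\alpha$ and $\zeta$. For $t\ge0$ put
$$w(t)=(\Omega_{\zeta\zeta}+\sigma_\zeta^2tI)^{-1}\Omega_{\zeta\alpha},\qquad v(t)=\Omega_{\alpha\alpha}-\Omega_{\alpha\zeta}w(t),\qquad v_0(t)=v(t)-\sigma_\zeta^2t|w(t)|^2.$$
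Let $(\bar\eta_\alpha,\bar{\boldsymbol\eta}_\zeta)$ be the blocks of $(\tilde{\mathbf X}^\top\tilde{\mathbf X})^{-1}\tilde{\mathbf X}^\top\boldsymbol\eta_0$. The *leakage* is
$$b=\bar\eta_\alpha-w(NK)^\top(\boldsymbol\zeta_0+\bar{\boldsymbol\eta}_\zeta).\tag{4}$$

**Proposition 1.** *Let $A=(1/v)(NK)$, $A_0=(v_0/v^2)(NK)$ and $Q(x)=N\langle x,Ax\rangle$. The posterior density of $f$ relative to its prior is proportional to $L(Tf-\alpha_0-b)$, where*
$$L(x)=\exp\{\Xi(x)-Q(x)/2\}.$$
*Under $P_0$, $\Xi$ is a centred Gaussian linear form, independent of $b$, with covariance $N\langle x,A_0x'\rangle$. Moreover, for a constant $C$,*
$$0\preceq A_0\preceq A,\qquad 0\preceq A-\Omega_{\alpha\alpha}^{-1}I\preceq C(I+NK)^{-1}.\tag{5}$$

### 3.2 Selection consistency and its limits

We begin with a sufficient condition.

**Theorem 1.** *Consider either scaling and either case.*

*(a) For a constant $C$, the posterior concentrates on $\{\|\alpha-\alpha_0\|\le C(\|b\|+\varepsilon_n)\}$.*

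*(b) If $\|b\|/\varepsilon_n\to0$ in probability, then $\mathrm{FPR}_n\to0$.*

For continuous $\boldsymbol\zeta_0$, Lemma 1(c) below gives $\|b\|\to0$ in probability. Hence $\alpha$ is estimated consistently in every situation considered next.

Part (b) rests on an effect known for random surfaces as entropic repulsion (Bricmont et al., 1986). To produce many false positives, $f$ must stay just outside $[-\nu,\nu]$ on a large set. This costs a factor $e^{-cD}$ in prior mass, which a small leakage cannot repay.

The next theorem identifies exactly when the confounder effects can overcome this cost.

**Theorem 2 (Confounder effects).** *Consider Case O with $q\ge1$ and $\Gamma_{\alpha\zeta}\ne0$, and let $\rho>d/2$ be an integer. Put $d'=0$ under voxel scaling and $d'=d$ under Wiener scaling. Consider the condition*
$$u\le\rho\qquad\text{or}\qquad p=O\big\{(n\log n)^{d/(4u-2\rho+d')}\big\}.\tag{6}$$

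*(a) If (6) holds, then $\mathrm{FPR}_n\to0$ for every $\boldsymbol\zeta_0\in(C^\rho)^q$.*

*(b) If (6) fails, then $\limsup_n\mathrm{FPR}_n=1$ for every $\boldsymbol\zeta_0$ in a dense $G_\delta$ subset of $(C^\rho)^q$.*

The dichotomy covers every sequence $p\to\infty$, so the logarithm in (6) is exact. Part (b) holds for every $\alpha_0$ in Assumption 3, with all confounders measured and the model correctly specified.

For independently sampled subjects, (3) holds only in expectation. This gives a second threshold.

**Theorem 3 (Individual effects).** *Consider Case I with $\boldsymbol\zeta_0\in(H^u)^q$.*

*(a) Under voxel scaling, $\mathrm{FPR}_n\to0$ if and only if $p=o(n^{d/(2u)})$.*

*(b) Under voxel scaling, if $p/n^{d/(2u)}\to\infty$, then $\mathrm{FPR}_n\to1$. Moreover, for each $\delta>0$ the posterior concentrates on $\{\sqrt n\,\|\alpha-\alpha_0-\bar\eta_\alpha\|\le\delta\}$.*

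*(c) Under Wiener scaling, $\mathrm{FPR}_n\to0$.*

The failure in (b) occurs along the full sequence and for every admissible truth. On the null region the posterior reproduces $\bar\eta_\alpha$, the chance association between the exposure and the individual effects in the sample.

These results carry over to the mediation effect on regions that only predict the outcome.

**Corollary 1.** *Let $U\subset\mathcal R_0$ be a closed ball of positive radius on which $\beta_0$ is continuous and has no zero. Suppose that the posterior concentrates on $\{\|\beta-\beta_0\|\le\delta\}$ for every $\delta>0$. Along any subsequence on which $\mathrm{FPR}_n$ tends to $0$ or to $1$, the expected average of $\Pi_n\{\mathcal E(s_j)\ne0\}$ over $s_j\in U$ has the same limit.*

Assumption 1 of Xu et al. (2023) requires $\kappa(s,\cdot)\in C^{2\rho+2}$, which here means $u>\rho+1$. It also requires $p\gtrsim n^{\tau d}$ for some $\tau\ge1$. Under these conditions (6) always fails and $p/n^{d/(2u)}\to\infty$.

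**Corollary 2.** *For every $d\ge2$ there is an instance of (1)–(3) under Wiener scaling with the following properties. It satisfies Assumptions 1–3 of Xu et al. (2023), and $\alpha_0,\beta_0$ belong to their sparse function class. The STGP posteriors of $\alpha$ and $\beta$ are consistent in $\|\cdot\|$. Nevertheless, along a subsequence, the expected average inclusion probability of $\mathcal E$ tends to one on a ball where $\mathcal E_0=0$.*

## 4 Conclusions

In the setting studied here, a smoother kernel and a finer grid can both destroy selection consistency. The confounder threshold disappears when the kernel is no smoother than the confounder effects. Under voxel scaling, the threshold for independent individual effects remains for every $u>d/2$. By Theorem 1(a) and Chebyshev's inequality, selecting voxels with $|\alpha|>\delta$ for a fixed $\delta>0$ avoids both failures, at the price of ignoring smaller effects.

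Our positive results concern the fraction of false positives, and not exact recovery of the support. We have not treated $u\le d/2$, squared exponential kernels, truncated bases, hyperpriors on the variances in (2), or priors that omit (3). The theorems therefore make no claim about the numerical findings of Xu et al. (2023).

## Appendix A: Proof

All bounds are for large $n$, and all arguments apply along subsequences. We often use that $T$ is 1-Lipschitz and that $\mu_p$ converges weakly to Lebesgue measure.

We also use two classical facts about centred Gaussian vectors.

- *Anderson's inequality.* Adding an independent centred Gaussian vector cannot increase the probability of a symmetric convex set.
- *Borell's inequality.* A seminorm exceeds its mean by $t$ with probability at most $e^{-t^2/(2s^2)}$. Here $s^2$ is the largest variance of a linear form dominated by the seminorm.

### A.1 Proof of Proposition 1

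The outcome likelihood does not involve $(\alpha,\boldsymbol\zeta,\boldsymbol\eta)$. By (3), the mediator likelihood is the product of a factor involving only $\boldsymbol\eta$ and the likelihood of the voxelwise least squares estimates $(\hat\alpha,\hat{\boldsymbol\zeta})$.

Work in a real orthonormal eigenbasis of $K$ and integrate out $\boldsymbol\zeta$. Given $\alpha$, the coordinates are independent. In a coordinate where $NK$ has eigenvalue $t$, the pair $(\hat\alpha,\hat{\boldsymbol\zeta})$ is normal with mean $(\alpha,0)$ and covariance
$$N^{-1}\begin{pmatrix}\Omega_{\alpha\alpha}&\Omega_{\alpha\zeta}\\ \Omega_{\zeta\alpha}&\Omega_{\zeta\zeta}+\sigma_\zeta^2tI\end{pmatrix}.$$
Conditioning on $\hat{\boldsymbol\zeta}$ shows that the likelihood of $\alpha$ is proportional to $\exp\{-Q(\alpha-y)/2\}$, where $y=\hat\alpha-w(NK)^\top\hat{\boldsymbol\zeta}$.

Under $P_0$ and given $\boldsymbol\eta_0$, $y$ is normal with mean $\alpha_0+b$. Its coordinates are independent with variances
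$$N^{-1}(\Omega_{\alpha\alpha}-2\Omega_{\alpha\zeta}w+w^\top\Omega_{\zeta\zeta}w)=N^{-1}v_0(t).$$
Expanding the square gives the claim with $\Xi(x)=N\langle y-\alpha_0-b,Ax\rangle$.

Finally, $0\le v_0\le v$ and $v(0)\le v\le\Omega_{\alpha\alpha}$. The Schur complement $v(0)$ is bounded away from zero, and $|w(t)|\lesssim(1+t)^{-1}$. This gives (5). ∎

In particular, $Q(x)\asymp N\|x\|^2$, and $E_0L(x)\le1$ for every deterministic $x$.

### A.2 Auxiliary lemmas

Let $\mathcal K$ be a set of representatives of $\mathbb Z^d/g\mathbb Z^d$ with $|k|_\infty\le g/2$. Put $[k]=1+|k|$ and $e_k(s)=e^{2\pi ik\cdot s}$. For $k\in\mathcal K$ we have $|k+gl|_\infty\ge g|l|_\infty/2$, and hence
$$\sum_{l\in\mathbb Z^d}[k+gl]^{-2t}\asymp[k]^{-2t}\qquad(t>d/2).\tag{7}$$
Thus $Ke_k=\bar\lambda_ke_k$, where $\bar\lambda_k=\sum_l\lambda_{k+gl}\asymp[k]^{-2m}$.

Let $P$ project onto the modes $k\in\mathcal K$ with $|k|_\infty\le\omega$. Define $\|x\|_K^2=\langle x,K^{-1}x\rangle$ and
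$$J(x)=N\langle x,(I+NK)^{-1}x\rangle=\min_z\{N\|x-z\|^2+\|z\|_K^2\}.$$
Note that $N\|(I+NK)^{-1}x\|^2\le J(x)$.

**Lemma 1.**

*(a) $\log\det(I+NK)\lesssim D$, $\operatorname{rank}P\lesssim D\le\omega^d$, and $\varepsilon_n\le\omega^{-u}$.*

*(b) For $t>d/2$, $\sum_{k\in\mathcal K}[k]^{2t}|\langle F,e_k\rangle|^2\lesssim\|F\|_{H^t}^2$. In particular $\|F\|_K\lesssim\|F\|_{H^m}$. For smooth $\psi$, $\|\psi x\|_K\le C_\psi\|x\|_K$.*

*(c) $J(F)=o(D)$ for $F\in H^u$, and $J(F)=o(N)$ for continuous $F$.*

*(d) If a smooth $\psi$ equals one on $U$ and zero on $U'$, then the operator norms of $1_UA1_{U'}$ and $1_UA_01_{U'}$ tend to zero.*

*Proof.* (a) We have $N\bar\lambda_k\lesssim(\omega/\omega_*)^{2m}(\omega_*/[k])^{2m}$. The first factor contributes at most $2mp\log(\omega/\omega_*)$ to the log determinant, and this is zero unless $p=\omega_*^d$. Comparison with an integral gives $\sum_k\log\{1+C(\omega_*/[k])^{2m}\}\lesssim\omega_*^d$. The other bounds follow from the definitions and from $1+\log x\le x^d$ for $x\ge1$.

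(b) Apply Cauchy–Schwarz and (7) to $\langle F,e_k\rangle=\sum_l\hat F(k+gl)$. The interpolant $\sum_{k\in\mathcal K}\langle x,e_k\rangle e_k$ has $H^m$ norm $\lesssim\|x\|_K$, and multiplication by $\psi$ is bounded on $H^m$. This gives the last claim.

(c) By (b), $\|PF\|_K^2\lesssim\omega_*^d\|F\|_{H^u}^2$. Either $P=I$, or $\omega=\omega_*$ and $N\|F-PF\|^2\lesssim\omega^d\|F\|_{H^u}^2$. So $J(F)\lesssim D\|F\|^2_{H^u}$. Also $J(F)\le N\|F\|_\infty^2$, and $J(F)=O(1)$ for trigonometric polynomials. Both claims follow by density, since $\sqrt J$ is a seminorm.

(d) Let $a$ be $1/v$ or $v_0/v^2$. It suffices to show that the commutator of $a(NK)$ with $\psi=\sum_l\hat\psi(l)e_l$ tends to zero. Since $a$ is bounded and $\sum_l|\hat\psi(l)|<\infty$, we may consider one fixed $e_l$. The norm of that commutator is $\max_k|a(N\bar\lambda_{k+l})-a(N\bar\lambda_k)|$.

Both $v$ and $v_0$ are polynomials in $w$, and $|w'(t)|\lesssim(1+t)^{-2}$. Hence $t|a'(t)|\lesssim(1+t)^{-1}$. Termwise comparison gives $|\log(\bar\lambda_{k+l}/\bar\lambda_k)|\le C_l/[k]$. The norm is therefore at most a constant times $\max_k\{[k](1+N\bar\lambda_k)\}^{-1}\lesssim1/\omega$. ∎

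Next we bound the posterior for a deterministic leakage $b$, which may depend on $n$. Write $x_f=Tf-\alpha_0-b$ and $\mathcal Z=\int L(x_f)\,d\Pi$. The use of fractional powers of prior masses follows Walker (2004).

**Lemma 2.** *Let $f_*$ be any deterministic sequence of grid functions and put $x_*=x_{f_*}$. There is a constant $C$ such that, with probability tending to one,*
$$\log\mathcal Z\ge-C\{Q(x_*)+\|f_*\|_K^2+D\}.\tag{8}$$
*For each $\delta>0$ there is $C_\delta$ such that the posterior concentrates on*
$$Q(x_f)\le(1+\delta)Q(x_*)+2\|f_*\|_K^2+C_\delta D.\tag{9}$$
*The constants and the convergence are uniform in $b$ and $f_*$.*

*Proof.* Fix $a\in(0,1/8)$. Let $\mu$ be the Gaussian law with mean $f_*$ and covariance $(K^{-1}+NI)^{-1}$. By Lemma 1(a), $\mathrm{KL}(\mu\,|\,\Pi)\le\|f_*\|_K^2/2+CD$ and $N\int\|f-f_*\|^2d\mu\lesssim D$. Thus
$$\bar Q:=\int Q(x_f)\,d\mu\le(1+a)Q(x_*)+C_aD.$$
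Jensen's inequality gives $\log\mathcal Z\ge\Xi(\int x_f\,d\mu)-\bar Q/2-\mathrm{KL}(\mu\,|\,\Pi)$. The first term has variance at most $\bar Q$. With probability at least $1-1/D$, it is therefore at least $-\sqrt{D\bar Q}\ge-a\bar Q/2-D/(2a)$. On this event
$$\log\mathcal Z\ge-(1+a)^2Q(x_*)/2-\|f_*\|_K^2/2-C_aD,\tag{10}$$
which proves (8).

For the numerator, round each coordinate of $f$ in the eigenbasis to the nearest multiple of $N^{-1/2}$. This partitions the space into cells with centres $c$. Fix $Q_0\ge0$, and let $I_c$ be the integral of $L(x_f)$ over the part of cell $c$ where $Q(x_f)\ge Q_0$.

Factor out $e^{\Xi(x_c)}$ and apply Hölder's inequality with exponents $1/(1-a)$ and $1/a$. Using $Q(x_c)\le2Q(x_f)+2Q(x_f-x_c)$, we obtain
$$E_0I_c^a\le\Big\{e^{aQ(x_c)}E_0\big(e^{-\Xi(x_c)}I_c\big)\Big\}^a\le\Big\{e^{-(1-4a)Q_0/2}\int_{\text{cell }c}e^{CN\|f-c\|^2}d\Pi\Big\}^a.$$

The sum over $c$ of the $a$-th powers of the last integrals factorises over the coordinates. With $Z$ standard normal, an eigenvalue $t$ of $NK$ contributes
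$$\sum_{j\in\mathbb Z}\Big(E\big[e^{C(\sqrt tZ-j)^2};\ |\sqrt tZ-j|\le\tfrac12\big]\Big)^a\le1+C't+C'\sum_{j\ge1}e^{-aj^2/(8t)}\le1+C_at\le(1+t)^{C_a}.$$
By Lemma 1(a), the product is at most $e^{C_aD}$ after enlarging $C_a$. Since $(\sum I_c)^a\le\sum I_c^a$, Markov's inequality shows that, with probability at least $1-e^{-D}$,
$$\log\int_{Q(x_f)\ge Q_0}L(x_f)\,d\Pi\le-(1-4a)Q_0/2+C_a'D.$$
Combining this with (10) for small $a$ gives (9). ∎

Since $E_0L\le1$, a set is negligible for the posterior if its prior mass is at most $e^{-D}$ times the lower bound for $\mathcal Z$ in (8).

The next lemma is the usual Gaussian interpolation, as used by Guerra and Toninelli (2002).

**Lemma 3.** *Let $W_0,W_1$ be centred Gaussian processes of finite rank on a space with a finite nonzero measure $\mu$. Suppose their variances are at most $s^2$ and their covariances differ by at most $\Delta$. Then the variables $\log\int e^{W_i}d\mu$ have variances at most $s^2$, and their means differ by at most $\Delta$.*

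*Proof.* Each variable is an $s$-Lipschitz function of a standard normal vector, so the Gaussian Poincaré inequality bounds its variance.

For the means, take the processes independent, put $W_t=\sqrt t\,W_1+\sqrt{1-t}\,W_0$, and let $\Sigma$ be the difference of the covariances. Gaussian integration by parts gives
$$\frac d{dt}E\log\int e^{W_t}d\mu=\frac12E\iint\{\Sigma(f,f)-\Sigma(f,f')\}\,\mu_t(df)\mu_t(df'),$$
where $\mu_t$ is the probability measure proportional to $e^{W_t}\mu$. The derivative is bounded by $\Delta$ in absolute value. ∎

The last lemma supplies the functions $f_*$ for the lower bounds.

**Lemma 4.** *Let $h$ be smooth with $|h|\le1$, and let $B$ be grid functions with $\|B\|_\infty\lesssim t_n\to0$. There are $f_*$ with $\|f_*\|_K\le\|B\|_K+o(\sqrt D)$ and*
$$\big\|Tf_*-\alpha_0-B1_{\mathcal R_0^c}-T(\nu h+B)1_{\mathcal R_0}\big\|=o(t_n+\varepsilon_n).$$

*Proof.* Fix $\theta>0$. Choose a smooth $\psi:\mathcal S\to[0,1]$ supported in the interior of $\mathcal R_0$, and $t_0>0$, so that the open set
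$$O=\operatorname{int}\{\psi=1\}\cup\{|\alpha_0|>t_0\}$$
has measure greater than $1-\theta$. The function $F=(1-\psi)f_0+\psi\nu h$ lies in $H^u$ and satisfies $TF=\alpha_0$.

With $F+B$ in place of $f_*$, the function inside the norm vanishes on $O$ for large $n$ and is $O(t_n)$ everywhere. Its norm is thus $\lesssim\sqrt\theta\,t_n$.

Now take $f_*=z+B$, where $z$ attains $J(F)$. By Lemma 1(c), $\|z-F\|=o(\varepsilon_n)$ and $\|z\|_K=o(\sqrt D)$. Letting $\theta\to0$ slowly proves the lemma. ∎

### A.3 Proof of Theorem 1

Condition on $b$ and let $f_*$ attain $J(f_0)$. Then (9) gives (a).

For (b), passing to almost surely convergent subsequences lets us assume that $b$ is deterministic with $N\|b\|^2=o(D)$. Fix $\theta\in(0,1)$ and a compact set $V$ in the interior of $\mathcal R_0$. Since $|\partial\mathcal R_0|=0$, it suffices to show that the posterior probability of
$$\mu_p\{s\in V:Tf(s)\ne0\}\ge\theta\tag{11}$$
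tends to zero.

Put $z_f=Tf-\alpha_0$. By Lemma 2 there is $C_1$ such that $\mathcal Z\ge e^{-C_1D}$ with probability tending to one, and the posterior concentrates on $N\|z_f\|^2\le C_1D$. Uniformly over $N\|z\|^2\le C_1D$,
$$\log L(z-b)-\log L(z)=-\Xi(b)-Q(b)/2+N\langle b,Az\rangle=o_P(D).\tag{12}$$

**Step 1: separating $V$ from the active region.** Fix a large integer $H$. Choose open sets $V\subset U_0\subset\dots\subset U_H\subset\mathcal R_0$ with $\bar U_{l-1}\subset U_l$. If $N\|z_f\|^2\le C_1D$, one of the $H$ layers $U_l\setminus U_{l-1}$ contributes at most $C_1D/H$ to this quantity. By a union bound we may fix $l$.

Let $\psi:\mathcal S\to[0,1]$ be smooth, equal to one on $U_{l-1}$ and zero outside $U_l$. Split a grid function as $z=z^{\rm in}+z^{\rm lay}+z^{\rm out}$, according to $U_{l-1}$, the layer, and $U_l^c$. Call $z$ *admissible* if $N\|z\|^2\le C_1D$ and $N\|z^{\rm lay}\|^2\le C_1D/H$.

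For admissible $z,\tilde z$ and $A'\in\{A,A_0\}$, Cauchy–Schwarz and Lemma 1(d) give
$$N\big|\langle z,A'\tilde z\rangle-\langle z^{\rm in},A'\tilde z^{\rm in}\rangle-\langle z^{\rm out},A'\tilde z^{\rm out}\rangle\big|\le CD/\sqrt H,\tag{13}$$
with $C$ independent of $H$.

Let $\mathcal B$ be a deterministic set of positive prior mass on which $z_f$ is admissible. By Lemma 3 and (13), we may replace $\Xi(z_f)$ by $\Xi(z_f^{\rm out})+\Xi'(z_f^{\rm in})$, where $\Xi'$ is an independent copy, and split $Q(z_f)$ in the same way. This changes $E_0\log\int_{\mathcal B}L(z_f)\,d\Pi$ by at most $CD/\sqrt H$.

Jensen's inequality in $\Xi'$ then removes the inner factor, because its mean is at most one. The variance bound in Lemma 3 yields
$$\log\int_{\mathcal B}L(z_f)\,d\Pi\le\log\int_{\mathcal B}L(z_f^{\rm out})\,d\Pi+CD/\sqrt H+o_P(D).\tag{14}$$

**Step 2: a sieve.** Let $P_1$ be the projection, orthogonal for $\|\cdot\|_K$, onto the sum of the ranges of $P$ and $\psi P$. Define the symmetric convex set
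$$\mathcal F=\{f:\|P_1f\|_K^2\le C_2D,\ \|f-Pf\|_\infty\le C_2\omega^{d/2-u}\}.$$
Under $\Pi$, $\|P_1f\|_K^2$ is chi-squared with $O(D)$ degrees of freedom. The field $f-Pf$ has pointwise variance $\lesssim\omega^{-2u}$. Its expected supremum is $\lesssim\sum_{|k|_\infty>\omega}[k]^{-m}\lesssim\omega^{d/2-u}$. By Borell's inequality and $D\le\omega^d$, we can choose $C_2$ so that $\Pi(\mathcal F^c)\le e^{-(C_1+3)D}$. The posterior then concentrates on $\mathcal F$.

We claim that
$$\sup\{\|z_f\|_\infty:f\in\mathcal F,\ N\|z_f\|^2\le C_1D\}\to0.\tag{15}$$
If $g\le2\pi d\omega$, then $\|z_f\|_\infty\le g^{d/2}\|z_f\|\lesssim\omega^{d/2-u}\to0$.

Otherwise, regard $Pf$ as a trigonometric polynomial. By Bernstein's inequality it is Lipschitz for the sup-distance, with constant $2\pi d\omega\sup_{\mathcal S}|Pf|$. Every point is within $1/(2g)$ of the grid, so $\sup_{\mathcal S}|Pf|\le2\|Pf\|_\infty\lesssim1+\|z_f\|_\infty$.

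Suppose that $\|z_f\|_\infty\ge t$ for a fixed $t\in(0,1)$. Since $\|f-Pf\|_\infty\to0$ and $\alpha_0$ is uniformly continuous, $|z_f|\ge t/2$ within distance $ct/\omega$ of a maximiser. This cube contains a fraction at least $(ct/\omega)^d$ of the voxels. Hence $\|z_f\|^2\gtrsim\omega^{-d}$, which contradicts $\|z_f\|^2\lesssim\omega^{-2u}$. This proves (15).

From now on, $\mathcal B$ is the set of $f\in\mathcal F$ that satisfy (11) and have $z_f$ admissible. For $\tau\in(0,1/2)$ let
$$\mathcal G=\{f\in3\mathcal F:\ z_f^{\rm lay}+z_f^{\rm out}\text{ is admissible},\ |f|\le\nu+\tau\nu/2\text{ on }U_{l-1}\}.$$

**Step 3: the cost of staying near the threshold.** We show that
$$\int_{\mathcal B}L(z_f^{\rm out})\,d\Pi\le C_\theta e^{-c_\theta D}\int_{\mathcal G}L(z_f^{\rm out})\,d\Pi+\mathrm{Rem},\qquad E_0\mathrm{Rem}\le C_\theta e^{-(C_1+3)D},\tag{16}$$
where $\mathrm{Rem}\ge0$ and $c_\theta>0$ does not depend on $H$ or $\tau$.

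Call a voxel of $V$ *stuck* if $\nu<|f|\le\nu+M\varepsilon_n$ there, where $M^2=2C_1/\theta$. By Chebyshev's inequality, each $f\in\mathcal B$ has at least $\theta p/2$ stuck voxels.

Let $r=\max(L_0/\omega,1/g)$, with a constant $L_0\ge e$ to be chosen. Greedy colouring splits the voxels of $V$ into at most $(3rg)^d$ classes, each $r$-separated in the sup-distance. A class has at most $r^{-d}$ members.

Put $c_1=\theta/(4\cdot3^d)$, and call a class *heavy* if at least $c_1r^{-d}$ of its members are stuck. For $f\in\mathcal B$ the average number of stuck members is at least $2c_1r^{-d}$. So a fraction at least $c_1$ of the classes is heavy. By averaging over classes, it suffices to prove (16) for the part of $\mathcal B$ on which one given class $\mathcal C$ is heavy.

Let $\phi:\mathbb R^d\to[0,1]$ be smooth and supported in $(-1/2,1/2)^d$, with $\phi(0)=1$. For $s\in\mathcal C$ put
$$\phi_s=a\,\phi\{(\cdot-s)/r\},\qquad a=c_2(r/\omega)^{u/2}\le c_2r^u.$$
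These functions have disjoint supports, contained in $U_0$ for large $n$. Scaling at integer orders and interpolation give
$$\Big\|\sum_s y_s\phi_s\Big\|_{H^m}^2\lesssim a^2r^{-2u}\sum_s y_s^2.$$
For a small constant $c_2$, Lemma 1(b) gives $\|\sum y_s\phi_s\|_K^2\le\sum y_s^2$. Equivalently, $\sum\phi_s\otimes\phi_s\preceq K$.

A prior draw can therefore be written as $f=f_1+f_2$. Here $f_1$ is centred Gaussian, and $f_2=\sum Z_s\phi_s$ with standard normal $Z_s$ that are independent of each other and of $f_1$. The weight $L(z_f^{\rm out})$ depends on $f$ only through $f_1$.

Given $f_1$, the members of $\mathcal C$ are stuck independently. Each has probability at most $M\varepsilon_n/a\le(M/c_2)(\omega r)^{-u/2}$. Since $\omega r\ge L_0$, we can choose $L_0$, depending on $\theta$, so that
$$\Pr(\mathcal C\text{ is heavy}\mid f_1)\le2^{r^{-d}}\{(M/c_2)(\omega r)^{-u/2}\}^{c_1r^{-d}}\le\exp\Big\{-\frac{c_1u}4r^{-d}\log(\omega r)\Big\}\le e^{-c_\theta D}.$$
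The last step uses $r^{-1}\ge\omega_*/L_0$ and $2\log(\omega r)\ge1+\log(\omega/\omega_*)$.

Call $f_2$ *small* if $f_2\in\mathcal F$ and $\|f_2\|_\infty\le\tau\nu/8$. Anderson's inequality gives $\Pr(f_2\notin\mathcal F)\le\Pi(\mathcal F^c)$. Also $r^{-d}\le D$ and $a^{-2}\gtrsim(\omega\omega_*)^u$, while $(\omega\omega_*)^u/D\to\infty$ because $2u>d$. Hence $f_2$ fails to be small with probability at most $2e^{-(C_1+3)D}$. Since $E_0L\le1$, this event accounts for $\mathrm{Rem}$.

Let $\mathcal A$ be the set of $f_1$ such that $f_1+f_2\in\mathcal B$ for some small $f_2$. By (15), if $f_1\in\mathcal A$, then $f_1+f_2\in\mathcal G$ for every small $f_2$. The remaining part of the integral is thus at most
$$e^{-c_\theta D}E\{L(z_f^{\rm out})1_{\mathcal A}(f_1)\}\le2e^{-c_\theta D}\int_{\mathcal G}L(z_f^{\rm out})\,d\Pi,$$
where $E$ averages over $f_1$. This proves (16).

**Step 4: moving the latent function below the threshold.** Define the linear map
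$$\Psi f=f-\tau\psi Pf=(1-\tau\psi)f+\tau\psi(f-Pf).$$
For $f\in\mathcal G$ and large $n$ we have $|\Psi f|\le(1-\tau\psi)|f|+\tau\psi\nu/2$. It follows that:

- $T\Psi f=0$ on $U_{l-1}$;
- $|T\Psi f|\le|Tf|$ on the layer;
- $\Psi f=f$ outside $U_l$.

So $z_{\Psi f}$ is admissible, its inner part is zero, and its outer part is $z_f^{\rm out}$. If $\Pi(\mathcal G)>0$, Lemma 3 and (13) give
$$\log\int_{\mathcal G}L(z_f^{\rm out})\,d\Pi\le\log\int_{\mathcal G}L(z_{\Psi f})\,d\Pi+CD/\sqrt H+o_P(D).\tag{17}$$
If $\Pi(\mathcal G)=0$, the first term in (16) is absent.

The Jacobian of $\Psi$ is $\det(I-\tau P\psi P)\ge(1-\tau)^{\operatorname{rank}P}\ge e^{-C\tau D}$. On $3\mathcal F$, Lemma 1(b) gives $\|\psi Pf\|_K\le C_\psi\|P_1f\|_K\lesssim\sqrt D$. Therefore
$$\|\Psi f\|_K^2-\|f\|_K^2=-2\tau\langle P_1f,\psi Pf\rangle_K+\tau^2\|\psi Pf\|_K^2\le C_H\tau D.$$
Enlarging $C_H$, a change of variables and (12) yield
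$$\int_{\mathcal G}L(z_{\Psi f})\,d\Pi\le e^{C_H\tau D}\int_{\Psi\mathcal G}L(z_f)\,d\Pi\le e^{C_H\tau D+o_P(D)}\mathcal Z.\tag{18}$$

Combining (12), (14) and (16)–(18),
$$\Pi_n(\mathcal B)\le e^{CD/\sqrt H+o_P(D)}\big\{C_\theta e^{-(c_\theta-C_H\tau)D}+\mathrm{Rem}/\mathcal Z\big\}.$$
With probability tending to one, $\mathrm{Rem}/\mathcal Z\le e^{-2D}$. Choose $H$ with $C/\sqrt H<\min(1,c_\theta/3)$, and then $\tau$ with $C_H\tau<c_\theta/3$. The bound tends to zero. ∎

### A.4 Proof of Theorem 2

Define
$$\Lambda_n=\frac{\omega_*^{4m-2\rho}}{ND}=\frac{\omega_*^{2(u-\rho)}(\omega_*/\omega)^{2m}}{1+\log(\omega/\omega_*)}.$$
We first check that (6) holds if and only if $\Lambda_n$ is bounded. If $u\le\rho$, then $\Lambda_n\le1$.

Let $u>\rho$. Boundedness forces $\omega_*=g$ for large $n$. When $\omega_*=g$, the relation $(\omega/g)^{2m}\asymp ng^{-2u-d'}$ gives
$$\Lambda_n\asymp\frac{g^{4u-2\rho+d'}}{n\{1+\log(\omega/g)\}}.$$
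Since $\log(\omega/g)\lesssim\log n$, boundedness implies (6). Conversely, (6) implies $\omega/g\ge n^c$ for some $c>0$, and hence boundedness.

In Case O, $b=-w(NK)^\top\boldsymbol\zeta_0$, so $\|b\|\lesssim\sum_k\|(I+NK)^{-1}\zeta_{0,k}\|$.

**Part (a).** If $u\le\rho$, Lemma 1(c) gives $N\|b\|^2=o(D)$. If $u>\rho$, Lemma 1(b) gives
$$N\|b\|^2\lesssim N\max_{k\in\mathcal K}\frac{[k]^{-2\rho}}{(1+N\bar\lambda_k)^2}\,\|\boldsymbol\zeta_0\|_{H^\rho}^2\lesssim\Lambda_nD\,\|\boldsymbol\zeta_0\|_{H^\rho}^2.$$
For trigonometric polynomials $N\|b\|^2=O(1)$. By density, $N\|b\|^2=o(D)$ for every $\boldsymbol\zeta_0\in(C^\rho)^q$. Theorem 1(b) applies.

**Part (b).** We work along a subsequence on which $\Lambda_n\to\infty$, and fix $\theta\in(0,1)$.

**Step 1: an oscillating leakage.** There is a real trigonometric polynomial $R$ of period one with
$$\int_0^1R=0,\qquad|\{R\le0\}|<\theta,\qquad\int_0^1R_+^2>\int_0^1R_-^2.\tag{19}$$
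To obtain one, take the step function with values $1$, $a^{-2}$ and $-(2-a-a^2)/a$ on intervals of lengths $1-a-a^2$, $a^2$ and $a$. For $a<\min(\theta,1/4)$, its Fourier partial sums of high order satisfy (19).

Choose $\ell\to\infty$ with $\ell\le\log\omega_*$ and $\ell^{2m+1}=o(\sqrt{\Lambda_n})$. Writing $s^{(1)}$ for the first coordinate, put
$$j=\lfloor\omega_*/\ell\rfloor,\qquad t_n=\ell\varepsilon_n,\qquad B(s)=t_nR(js^{(1)}).$$
Then $t_n\to0$, $D=o(Nt_n^2)$, and $\|B\|_K^2\lesssim t_n^2j^{2m}=o(Nt_n^2)$.

Since $\Gamma_{\alpha\zeta}\ne0$, the vector $\Omega_{\zeta\alpha}$ has a nonzero limit. Set $\mathbf a=\Omega_{\zeta\alpha}/|\Omega_{\zeta\alpha}|^2$ and
$$\boldsymbol\zeta^{(n)}=-\Omega_{\zeta\zeta}\mathbf a\,B-\sigma_\zeta^2\mathbf a\,NKB.$$
This is a trigonometric polynomial with boundedly many frequencies, all of order $j$. By (4), its leakage is exactly $B$. Moreover,
$$\|\boldsymbol\zeta^{(n)}\|_{C^\rho}\lesssim t_nNj^{\rho-2m}\lesssim\ell^{2m+1}/\sqrt{\Lambda_n}\to0.\tag{20}$$
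Take $\boldsymbol\zeta_0=\boldsymbol\zeta^\circ+\boldsymbol\zeta^{(n)}$, where $\boldsymbol\zeta^\circ$ is any fixed trigonometric polynomial. Then $\|b-B\|=o(t_n)$.

**Step 2: an upper bound on the misfit.** Apply Lemma 4 with $h=1$. Since $T(\nu+B)=B_+$ for large $n$, we get $\|x_*-B_-1_{\mathcal R_0}\|=o(t_n)$ and $\|f_*\|_K^2=o(Nt_n^2)$.

We also have $J(B_-1_{\mathcal R_0})=o(Nt_n^2)$. Indeed, in the definition of $J$ take $z=t_n\psi\tilde R(js^{(1)})$, with fixed smooth approximations $\psi$ of $1_{\mathcal R_0}$ and $\tilde R$ of $R_-$. The approximation error is an arbitrarily small multiple of $t_n$, and $\|z\|_K^2\lesssim t_n^2j^{2m}=o(Nt_n^2)$.

By (5), therefore, $Q(x_*)\le\Omega_{\alpha\alpha}^{-1}N\|B_-1_{\mathcal R_0}\|^2+o(Nt_n^2)$, while $Q(x_f)\ge\Omega_{\alpha\alpha}^{-1}N\|x_f\|^2$. Letting $\delta\to0$ slowly in (9), the posterior concentrates on functions with $\|f\|=O(1)$ and
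$$\|(Tf-B)1_{\mathcal R_0}\|^2\le\|B_-1_{\mathcal R_0}\|^2+o(t_n^2).\tag{21}$$

**Step 3: the latent function cannot follow the sign of $B$.** Let $P'$ project onto the modes with $|k|_\infty\le\sqrt j$. For fixed $\delta>0$, Borell's inequality gives $\Pi(\|f-P'f\|>\delta)\le e^{-c\delta^2j^m}$.

Since $\Lambda_n\ge1$, we have $\log(\omega/\omega_*)\lesssim\log\omega_*$. Thus $Nt_n^2=\ell^2D=j^{d+o(1)}=o(j^m)$. By (8), the posterior also concentrates on functions with $\|f-P'f\|=o(1)$. The following estimates are uniform over these $f$.

For a grid shift $y$ with $|y|\le1/j$,
$$\|f(\cdot+y)-f\|\lesssim j^{-1/2}\|f\|+\|f-P'f\|=o(1).$$
Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, zero on $(-\infty,-\nu]$ and one on $[\nu,\infty)$. Let $F$ be either $\chi(f)1_{\mathcal R_0}$ or $1_{\mathcal R_0}$. Since $|\partial\mathcal R_0|=0$, we have $\|F(\cdot+y)-F\|=o(1)$.

Fix an integer $l\ne0$. As $j=o(g)$, there is a grid shift $y$ along the first axis with $j|l||y|\in[1/4,1/2]$. It gives
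$$|\langle F,e^{2\pi iljs^{(1)}}\rangle|\le\|F(\cdot+y)-F\|=o(1).$$
By uniform approximation, every continuous periodic $\Phi$ satisfies
$$\langle F,\Phi(js^{(1)})\rangle=\langle F,1\rangle\int_0^1\Phi+o(1).\tag{22}$$

**Step 4: almost every null voxel is selected.** Checking the cases $f>\nu$, $|f|\le\nu$ and $f<-\nu$ gives the pointwise inequality
$$(Tf-B)^2-B_-^2\ge\{1-\chi(f)\}(B_+^2-B_-^2)+\chi(f)B_+^21\{Tf\le0\}.$$
Sum over $\mathcal R_0$ and use (21) and (22). This yields
$$\big\langle\{1-\chi(f)\}1_{\mathcal R_0},1\big\rangle\int_0^1(R_+^2-R_-^2)+\big\langle\chi(f)1_{\mathcal R_0}1\{Tf\le0\},R_+^2(js^{(1)})\big\rangle\le o(1).$$
By (19), the integral is a positive constant and both terms are nonnegative. So both inner products tend to zero, and hence
$$\langle1_{\mathcal R_0}1\{\alpha\le0\},R_+^2(js^{(1)})\rangle=o(1).$$

For $c>0$ let $\Phi_c=(1-R_+^2/c)_+$. Since $1\le R_+^2/c+\Phi_c$, (22) gives
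$$\mu_p(\mathcal R_0\cap\{\alpha\le0\})\le|\mathcal R_0|\int_0^1\Phi_c+o(1).$$
By (19), the integral is less than $\theta$ for small $c$. Therefore $\mathrm{FPR}_n>1-\theta$ at $\boldsymbol\zeta^\circ+\boldsymbol\zeta^{(n)}$ for all large $n$ in the subsequence.

**Step 5: a fixed truth.** We finish with a category argument in the manner of Freedman (1965). For fixed $n$, $\mathrm{FPR}_n$ is the mean of a bounded statistic under a Gaussian law whose mean depends continuously on $\boldsymbol\zeta_0$. It is therefore continuous in $\boldsymbol\zeta_0$, and
$$\mathcal O_k=\{\boldsymbol\zeta_0\in(C^\rho)^q:\ \mathrm{FPR}_n>1-1/k\text{ for some }n\ge k\}$$
is open. Trigonometric polynomials are dense in $C^\rho$, so Step 4 and (20) show that $\mathcal O_k$ is dense. By Baire's theorem, $\bigcap_{k\ge2}\mathcal O_k$ is a dense $G_\delta$ set, and $\limsup_n\mathrm{FPR}_n=1$ on it. ∎

### A.5 Proof of Theorem 3

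The field $\sqrt n(\bar\eta_\alpha,\bar{\boldsymbol\eta}_\zeta)$ has the law of $\Omega^{1/2}\mathbf G$, where $\mathbf G$ consists of $q+1$ independent copies of one true individual effect. We use the same $\mathbf G$ for all $n$ and condition on it.

Then $\sqrt n\,\bar\eta_\alpha$ converges uniformly to a continuous field $G$. This field is Gaussian with positive variance at every point. By Fubini's theorem, almost surely $G\ne0$ almost everywhere. Lemma 1(c) and (4) give
$$\|b-n^{-1/2}G\|=o(n^{-1/2}+\varepsilon_n).\tag{23}$$

If $n\varepsilon_n^2\to\infty$, Theorem 1(b) gives $\mathrm{FPR}_n\to0$. Under Wiener scaling $n\varepsilon_n^2=\sigma^2D\to\infty$, which proves (c).

Under voxel scaling $n\varepsilon_n^2=\sigma^2D/p$. The ratio $D/p$ equals $(\omega/g)^d$ if $\omega\le g$, and $1+\log(\omega/g)$ otherwise. Also $(\omega/g)^{2m}=np^{-2u/d}/\sigma^2$. Thus $n\varepsilon_n^2\to\infty$ exactly when $p=o(n^{d/(2u)})$, which proves sufficiency in (a). Likewise, $n\varepsilon_n^2\to0$ exactly when $p/n^{d/(2u)}\to\infty$.

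Now work along a subsequence on which $n\varepsilon_n^2$ is bounded. Fix $\theta>0$ and a trigonometric polynomial $G'$ within $\theta$ of $G$ uniformly. Choose a smooth $h$ with $|h|\le1$ and $h=\operatorname{sgn}G'$ where $|G'|\ge\theta$. Put $B=n^{-1/2}G'$.

Then $T(\nu h+B)=B$ where $|G'|\ge\theta$. Elsewhere both functions are at most $\theta n^{-1/2}$ in absolute value. Lemma 4 and (23) give $f_*$ with
$$\|x_*\|\le\{3\theta+o(1)\}n^{-1/2},\qquad\|f_*\|_K^2=o(D).$$
Since $\theta$ is arbitrary, (9) shows that the posterior concentrates on
$$\|\sqrt n(\alpha-\alpha_0)-G\|^2\le C_3\,n\varepsilon_n^2+o(1),\tag{24}$$
where $C_3$ does not depend on $\mathbf G$. The left side is at least $\|G\,1_{\mathcal R_0\cap\{\alpha=0\}}\|^2$.

If $n\varepsilon_n^2\to0$, then (24) gives the concentration claim in (b). For every $c>0$ it also gives
$$\mu_p(\mathcal R_0\cap\{\alpha=0\})\le|\{|G|\le c\}|+o(1).$$
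Let $c\to0$ and average over $\mathbf G$ to obtain $\mathrm{FPR}_n\to1$.

Finally, suppose that $n\varepsilon_n^2\le C_4$ along a subsequence and that $\mathrm{FPR}_n\to0$. Along a further subsequence, the conditional false positive rate given $\mathbf G$ tends to zero almost surely. Then (24) implies $\int_{\mathcal R_0}G^2\le C_3C_4$ almost surely. This is impossible, because a nonzero Gaussian element of $L^2(\mathcal R_0)$ has unbounded norm. This proves necessity in (a). ∎

### A.6 Proof of Corollary 1

The events $\{\mathcal E(s)\ne0\}$ and $\{\alpha(s)\ne0\}$ differ only if $\beta(s)=0$. We have
$$\mu_p(U\cap\{\beta=0\})\le\|\beta-\beta_0\|^2/\min_U\beta_0^2,$$
which tends to zero in posterior probability. Since $\mu_p(U)\to|U|>0$, a limit of $0$ or $1$ for the average inclusion probability over $\mathcal R_0$ forces the same limit over $U$. ∎

## Appendix B: Example for Corollary 2

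**Construction.** Take Wiener scaling with $g=n^2$, $\rho=d+1$, $u=\rho+2$, $q=1$, $\boldsymbol\eta_0=0$ and known $\sigma_Y=1$. Let $(X_i,C_i)$ cycle through $(3,0),(0,3),(3,3)$. Then $\Gamma$ has diagonal entries $6$ and off-diagonal entries $3$. Put
$$\alpha_0(s)=T\{2\nu\cos(2\pi s^{(1)})\},\qquad\beta_0(s)=T\{2\nu\sin(2\pi s^{(1)})\}.$$
Give $\beta$ the same prior as $\alpha$, and give $(\gamma,\xi)$ a nondegenerate normal prior.

Condition (6) fails, so we may take $\zeta_0$ from Theorem 2(b). On a small ball centred on $\{s^{(1)}=1/4\}$ we have $\alpha_0=0$ and $\beta_0>0$.

**The assumptions of Xu et al. (2023).** Both coefficients are continuous, and smooth on separated positive and negative regions, as their sparse class requires. Their Assumption 1 holds with $\tau=2$. Their Assumption 2 holds with $\mathbf W=\tilde{\mathbf X}$.

Their Assumption 3 concerns the design matrix formed from $\tilde{\mathbf X}$ and $L_n=o(n)$ basis coefficients of the images. Its least singular value must be at least $c\sqrt n$ with probability $1-e^{-cn}$. In the real Fourier basis this matrix is
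$$(\sigma\mathbf Z,\ \tilde{\mathbf X})\begin{pmatrix}I&0\\ \Theta&I\end{pmatrix},$$
where $\mathbf Z$ has independent standard normal entries and $\Theta$ has bounded norm.

With probability $1-e^{-cn}$, $\mathbf Z$ has norm at most $2\sqrt n$, and its projection off the columns of $\tilde{\mathbf X}$ has least singular value at least $\sqrt n/2$. The least singular value of $\tilde{\mathbf X}$ exceeds $\sqrt n$, and the triangular factor has a bounded inverse. The required bound follows.

We do not impose their Definition 4(d), a quadrature bound that is uniform over an infinite orthonormal basis. It cannot hold as written for large $p$, since $\mathbb R^p$ contains no infinite nearly orthonormal family.

**Consistency for $\beta$.** We give a direct testing argument. Write $\vartheta=(\beta-\beta_0,\gamma-\gamma_0,\xi-\xi_0)$, and let $\Delta(\vartheta)\in\mathbb R^n$ be the corresponding change in the regression means in (1). Its entries are independent normal variables with variance $\sigma^2\|\beta-\beta_0\|^2$ and second moment $\lesssim\|\vartheta\|^2$. Let $\mathcal L(\vartheta)$ be the likelihood ratio against the truth.

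For each $t>0$, the prior mass of $\{\|\vartheta\|\le t\}$ is bounded away from zero, because the latent process has full support in $C(\mathcal S)$. On this set $E_0|\log\mathcal L|\lesssim\sqrt n\,t+nt^2$. Since $t$ is arbitrary, Jensen's and Markov's inequalities give $\log\int\mathcal L\,d\Pi\ge-o_P(n)$.

Fix $\delta>0$, a small $t>0$, and $c'\in(1/(2m),1/d)$. Restrict the latent function and $(\gamma,\xi)$ to have norm at most $n$. Restrict the part of the latent function above frequency $n^{c'}$ to have norm at most $t/4$. By Borell's inequality this discards prior mass at most $e^{-n}$.

Only $O(n^{c'd})$ lower modes remain. The remaining parameters with $\|\beta-\beta_0\|>\delta$ can therefore be covered by $e^{o(n)}$ balls of radius $t$, with centres $\vartheta_c$ in that set. For $\vartheta$ in the ball around $\vartheta_c$,
$$E_0\mathcal L(\vartheta_c)^{1/2}=Ee^{-|\Delta(\vartheta_c)|^2/8}\le(1+\sigma^2\delta^2/4)^{-n/2},$$
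$$E_\vartheta\mathcal L(\vartheta_c)^{-1/2}\le Ee^{-|\Delta(\vartheta_c)|^2/16+|\Delta(\vartheta-\vartheta_c)|^2}\le(1+\sigma^2\delta^2/4)^{-n/4}e^{Cnt^2}.$$
The last step uses Cauchy–Schwarz.

For small $t$, the test that rejects when $\max_c\mathcal L(\vartheta_c)>1$ has exponentially small errors of both types. On its acceptance event, the integral of $\mathcal L$ over $\{\|\beta-\beta_0\|>\delta\}$ thus has exponentially small expectation. Together with the bound on the denominator, this gives $\Pi_n(\|\beta-\beta_0\|>\delta)\to0$ in probability.

Theorem 1(a) gives consistency for $\alpha$. Theorem 2(b) and Corollary 1 give the limit of the inclusion probabilities, which completes the proof of Corollary 2. ∎
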